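# TiltSketch: Federated Convex Optimization from Logarithmically Many Linear Measurements per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear sketches suit federated learning because they can be summed across clients. Existing analyses show that sketching saves communication only under extra structure, such as gradients with heavy hitters. We show that convex losses need no such structure.

Let $K\subset\mathbb R^d$ be any convex body, and let the client losses be any convex functions from $K$ to $[0,1]$. In our algorithm, `TiltSketch`, each stateless client uploads a linear sketch of one subgradient, with at most $2\lceil\log_2 d\rceil+1$ entries on average. The error after $T$ rounds is $\tilde O(\sqrt{d/T})$. With one client per round, this is the best worst-case rate even without compression. The total of $\tilde O(d/\varepsilon^2)$ linear measurements is optimal for every $K$, up to logarithms.

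As a consequence, any bounded convex function on any convex body can be minimized to accuracy $\varepsilon$ from $\tilde O(d/\varepsilon^2)$ function values. The best general bound we know of was quadratic in $d$, even for constant $\varepsilon$. The main new tool is a Bernstein inequality for all log-concave measures.

## 1. Introduction

In federated learning, a server trains a model on data held by many clients. Uploads are slow, most clients appear only once, and their data can differ arbitrarily.

Rothchild et al. (2020) addressed these difficulties together with `FetchSGD`, in which clients upload a Count Sketch of their gradients. Since the sketch is linear, the server needs only the sum of the uploads, and it does not matter how the data are divided among clients.

Their bounds use sketches of size logarithmic in the dimension $d$. They assume that certain vectors along the optimization path have heavy coordinates. The authors ask whether such assumptions are necessary, and note that the standard analysis without them multiplies the gradient variance by $d$. That loss cancels the saving from compression.

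We answer this question for convex losses. Gradients need not be compressible in any fixed basis, but **they are always compressible in a geometry that the server can determine from its own state**. The server keeps a log-concave distribution over models. In the coordinates that make this distribution isotropic, two things hold:

- The set of all possible subgradients has polylogarithmic Gaussian width. This follows from a recent theorem of Bizeul and Klartag (2025).
- The directions in which a gradient error can destabilize the distribution also have polylogarithmic width. This is our Bernstein inequality, and these directions play the role of heavy hitters.

A small Gaussian sketch controls both sets. We obtain the worst-case optimal rate from $O(\log d)$ linear measurements per round on average. We assume no sparsity, smoothness, Lipschitz constant or symmetry.

A linear measurement of a gradient is a directional derivative. The result therefore also shows that, at constant accuracy, the complexity of convex optimization from function values is $\tilde\Theta(d)$. In the worst case, an oracle returning one number is as useful as one returning the whole gradient, up to logarithms.

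Our results count measurements. We do not give a polynomial-time server, and we do not treat non-convex losses.

## 2. Related Work

### 2.1 Optimization with Sketching

Ivkin et al. (2019) and Rothchild et al. (2020) apply the Count Sketch of Charikar et al. (2002) to gradients. Song et al. (2023) analyze unbiased sketches, for which the number of rounds grows with the compression ratio.

Savings are known when the Hessian has small effective dimension (Yue et al., 2023; Chen et al., 2024), or when the constraint set has small Euclidean Gaussian width (Kasiviswanathan, 2021). Particular geometries also admit special sketches, such as $\ell_1$ samplers (Monemizadeh and Woodruff, 2010). None of these results covers a general convex body.

### 2.2 Gradient Compression

Mayekar and Tyagi (2020) and Acharya et al. (2021) bound the number of bits needed per gradient in $\ell_p$ geometries. Their model allows nonlinear encoders, whose messages cannot in general be merged.

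Linearity is a real restriction. A coordinate that is heavy relative to the $\ell_p$ norm takes $O(\log d)$ bits to name, but finding it by sketching takes polynomial space when $p>2$ (Bar-Yossef et al., 2004).

We remove bias with the randomized multilevel estimator of Rhee and Glynn (2015). Zukerman et al. (2025) applied that idea to gradient compression.

### 2.3 Optimization from Function Values

For general convex functions, $\tilde O(d^2)$ values suffice (Protasov, 1996; Lee et al., 2018). Bounds of order $d/\varepsilon^2$, up to logarithms, are known under Lipschitz conditions in the Euclidean and $\ell_1$ geometries (Duchi et al., 2015; Shamir, 2017). Transferring them to an arbitrary norm through John's theorem costs another factor of $d$.

### 2.4 Log-Concave Measures

Our server runs exponential weights on $K$, which is mirror descent with the entropic barrier (Bubeck and Eldan, 2015). Recovering a vector from a set of small width goes back to the low-$M^*$ estimate (Pajor and Tomczak-Jaegermann, 1986).

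For unconditional measures, a Bernstein inequality follows from Bobkov and Nazarov (2003). Our Lemma 2 is a polylogarithmic form of the dual Sudakov minoration studied by Latała (2014) and Mendelson et al. (2019). The disjoint-translates argument in Lemma 3 follows Talagrand's proof of the Gaussian dual Sudakov inequality.

## 3. `TiltSketch`

### 3.1 Federated Learning Setup

Let $K\subset\mathbb R^d$, with $d\ge3$, be a known compact convex set with nonempty interior. Client $i$ has a convex loss $f_i:K\to[0,1]$. The goal is to minimize the population average $f=\mathbb E_i f_i$.

In each round, $W\ge1$ clients are drawn independently. They receive a model and a sketching matrix, and each returns the sketch of one subgradient. The server sees only the average of the sketches.

We write $|\cdot|$ for the Euclidean norm and $\Gamma$ for a standard Gaussian vector. The letters $C,c$ denote positive absolute constants, which may change from line to line. The notation $\operatorname{polylog}(a)$ means $C\log^C a$, and $\tilde O$ hides such factors in $d$, $T$ and $1/\varepsilon$. A measure is *isotropic* if it has mean zero and identity covariance.

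### 3.2 Algorithm

The server stores the sum $\theta^t$ of its gradient estimates. This defines a probability density on $K$,
$$\mu_t(y)\propto e^{-\eta\langle\theta^t,y\rangle},$$
with mean $w^t$ and covariance $\Sigma_t$. In *local coordinates*, a point $y$ becomes $\Sigma_t^{-1/2}(y-w^t)$ and a gradient $g$ becomes $\Sigma_t^{1/2}g$. In these coordinates $\mu_t$ is isotropic, and we call its support $K_t$.

Because losses lie in $[0,1]$, every subgradient at $w^t$ belongs to the compact set
$$G_t=\{g:\ \langle g,y\rangle\le2\ \text{ for all }y\in K_t\}.$$
Theorem 3 below attaches a norm $\|\cdot\|_\mu$ to each isotropic log-concave measure $\mu$. The server decodes with
$$N_t(v)=\max_{g,g'\in G_t}\langle g-g',v\rangle+\|v\|_{\mu_t}.$$

The sketch has blocks of doubling size, and the clients upload a random number of them. The server uses each block to correct the error left by the earlier ones. As in `FetchSGD`, linearity lets it subtract its current estimate inside the sketch.

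Put $n=\lceil\log_2d\rceil$. Let $q_k=2^{-k}$ for $1\le k\le n$, and let $q_{n+1}=2^{-n}$.

**Algorithm 1 (`TiltSketch`).** Set $\theta^1=0$. For $t=1,\dots,T$:

1. Draw independent standard Gaussian matrices $A_k\in\mathbb R^{2^k\times d}$ for $k\le n$. Set $S_k=A_k\Sigma_t^{1/2}$ and $S_{n+1}=I$.
2. Independently draw $J$ with $\Pr(J=k)=q_k$. Send $w^t$ and $S_1,\dots,S_J$ to the clients.
3. Client $i$ computes $g_i\in\partial f_i(w^t)$ and uploads $S_1g_i,\dots,S_Jg_i$. Call the averages $s_1,\dots,s_J$.
4. Set $u_0=0$. For $k=1,\dots,\min(J,n)$, compute
$$z_k=u_{k-1}+2^{-k}A_k^\top(s_k-A_ku_{k-1}),\qquad u_k\in\arg\min_{u\in G_t}N_t(z_k-u).$$
If $J=n+1$, set $u_{n+1}=\Sigma_t^{1/2}s_{n+1}$.
5. Set $v^t=(u_J-u_{J-1})/q_J$ and $\theta^{t+1}=\theta^t+\Sigma_t^{-1/2}v^t$.

Return $\bar w=\frac1T\sum_tw^t$.

The step size is $\eta=\sqrt{d/T}/(3Q)$, where $Q=C_0\beta^2\log^2T$. Here $\beta=\operatorname{polylog}(d)$ comes from Theorem 3, and $C_0$ is a large absolute constant.

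## 4. Theory

We first give guarantees for clients that compute subgradients, and then for clients that only evaluate their losses. Next comes the inequality behind both, followed by a matching lower bound. All proofs are in the appendices.

### 4.1 Scenario 1: Sketched Subgradients

**Theorem 1.** *Let $K$ be any convex body, let the client losses be any convex functions $K\to[0,1]$, and let $T\ge d$. For every $W\ge 1$, `TiltSketch` has the following guarantees.*

1. *Its error satisfies*
$$\mathbb Ef(\bar w)-\inf_Kf\le\operatorname{polylog}(T)\sqrt{d/T}.$$
2. *The sketch in each round has at most $2\lceil\log_2d\rceil+1$ entries in expectation. It has more than $m$ entries with probability at most $4/m$.*
3. *Suppose instead that the loss in round $t$ is an arbitrary convex function $F_t:K\to[0,1]$. It may depend on $w^1,\dots,w^t$, but is chosen before that round's sketch. Then for every fixed $u\in K$,*
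$$\mathbb E\sum_{t=1}^T\big(F_t(w^t)-F_t(u)\big)\le\operatorname{polylog}(T)\sqrt{dT}.$$

### 4.2 Scenario 2: Function Values Only

**Theorem 2.** *For every convex body $K\subset\mathbb R^d$ and every $\varepsilon\in(0,1)$, there is a randomized algorithm with the following property. Given exact evaluations of any convex $f:K\to[0,1]$, it makes at most*
$$\frac d{\varepsilon^2}\operatorname{polylog}(d/\varepsilon)$$
*evaluations and returns $\bar w\in K$ with $\mathbb Ef(\bar w)-\inf_Kf\le\varepsilon$.*

*The same bound holds in the federated setup, where each round's evaluations are of the average loss of that round's clients.*

### 4.3 Heavy Hitters of a Log-Concave Measure

For a vector $X$ of independent standardized exponential variables, Bernstein's inequality says that $\log\mathbb Ee^{\langle v,X\rangle}\le C|v|^2$ whenever $\|v\|_\infty\le c$. Thus an error behaves as it would under a Gaussian measure once its heavy coordinates are removed. A small sketch can remove them because $\mathbb E\|\Gamma\|_\infty=O(\sqrt{\log d})$.

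Every log-concave measure has a norm with these two properties.

**Theorem 3.** *There is $\beta=\operatorname{polylog}(d)$ such that every isotropic log-concave measure $\mu$ on $\mathbb R^d$ admits a norm $\|\cdot\|_\mu$ with $\mathbb E\|\Gamma\|_\mu\le\beta$ and*
$$\log\mathbb E_{X\sim\mu}e^{\langle v,X\rangle}\le\beta|v|^2\qquad\text{whenever }\|v\|_\mu\le1.$$

The standard bound of this form requires $|v|\le c$, and the Gaussian mean of the Euclidean norm is about $\sqrt d$. Theorem 3 permits steps of Euclidean length nearly $\sqrt d$. This is what allows the large sketches to be used so rarely.

### 4.4 Are These Measurements Necessary?

**Theorem 4.** *Let $K\subset\mathbb R^d$ be any convex body and let $\varepsilon\le1/\operatorname{polylog}(d)$. Suppose an algorithm draws independent clients and obtains at most $M$ real numbers in total. Each number is a loss value or a linear measurement of a subgradient of one client. Queries may be adaptive, and clients may be revisited.*

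*If the algorithm has expected error at most $\varepsilon$ for every population of convex losses $K\to[0,1]$, then*
$$M\ge\frac d{\varepsilon^2\operatorname{polylog}(d/\varepsilon)}.$$

**Remarks.**

1. Theorems 1 and 4, with $W=1$, show that the measurement complexity is $\tilde\Theta(d/\varepsilon^2)$ whatever the shape of $K$.
2. No bound on heterogeneity is needed beyond the range of the losses.
3. Functions that are Lipschitz in an arbitrary norm, on a ball of that norm, are a special case after rescaling.
4. Sketch entries can be rounded to $O(\log T)$ bits (Appendix C.3).

## 5. Evaluation

We ran no experiments, so this comparison is between bounds. The table counts the numbers received by the server after merging.

| Method | Setting | Numbers received |
|---|---|---|
| Cutting planes | Any $K$, exact subgradients | $\tilde O(d^2)$ |
| SGD with an unbiased sketch | Euclidean ball, Lipschitz losses | $O(d/\varepsilon^2)$ |
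| SGD with an unbiased sketch | Any norm ball, Lipschitz losses | $O(d^2/\varepsilon^2)$ |
| `TiltSketch` | Any $K$, bounded losses, sampled clients | $\tilde O(d/\varepsilon^2)$ |

On the cube, $\Omega(d/\varepsilon^2)$ sampled clients are needed even without compression (Agarwal et al., 2012). So the worst-case rate of Theorem 1 cannot be improved by larger uploads when $W=1$.

Also on the cube, constant accuracy requires $\Omega(d)$ exact first-order queries (Nemirovski and Yudin, 1983; Braun et al., 2017). Uncompressed gradient methods therefore transmit $\Omega(d^2)$ numbers, against our $\tilde O(d)$. The same lower bound shows that the dependence on $d$ in Theorem 2 is optimal up to logarithms.

For a single exactly evaluated function, Theorem 2 improves on $\tilde O(d^2)$ when $\varepsilon$ exceeds $d^{-1/2}$ by more than a polylogarithmic factor.

## 6. Discussion

For convex losses, the heavy-hitter assumption behind `FetchSGD` can be replaced by a theorem, provided the sketch adapts to the server's state. Clients remain stateless and their uploads remain mergeable.

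The result has four limitations.

- Our construction of $\|\cdot\|_\mu$ uses nets of exponential size. For product measures, which arise on the cube, a multiple of $\|\cdot\|_\infty$ suffices. We do not know an efficient general substitute.
- The sketch is logarithmic only on average. About one round in $d$ uploads a full gradient.
- Downloads are not compressed.
- The logarithmic factors are large and have not been optimized.

---

Appendix A states the known results we use. Appendix B proves Theorem 3, Appendix C proves Theorems 1 and 2, and Appendix D proves Theorem 4.

## A. Background

We use two deep results.

**Gaussian comparison.** There is $\kappa=\operatorname{polylog}(d)$, $\kappa\ge1$, with the following property. Let $Y$ be a centered log-concave vector in $\mathbb R^d$, and let $\Gamma_Y$ be a centered Gaussian with the same covariance. For every convex, positively homogeneous $\varphi:\mathbb R^d\to[0,\infty)$,
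$$\kappa^{-1}\,\mathbb E\varphi(\Gamma_Y)\le\mathbb E\varphi(Y)\le\kappa\,\mathbb E\varphi(\Gamma_Y).\tag{1}$$
This two-sided form is due to Bizeul and Klartag (2025). For norms, the upper bound is that of Eldan and Lehec (2014), combined with Klartag and Lehec (2022). The result is stated for isotropic $Y$, and the general case follows by a linear change of variables.

**Slicing** (Klartag and Lehec, 2025). A log-concave probability density on $\mathbb R^k$ with covariance $\Sigma$ is bounded by $C^k(\det\Sigma)^{-1/2}$.

The other tools are standard; see Brazitikos et al. (2014) for those on log-concavity.

- **Prékopa's theorem.** Marginals and convolutions of log-concave functions are log-concave.
- **Borell's lemma.** For log-concave $Y$, a seminorm $\varphi$ and $t\ge1$, we have $\Pr(\varphi(Y)>Ct\,\mathbb E\varphi(Y))\le e^{-t}$. In particular $\mathbb E\varphi(Y)^2\le C(\mathbb E\varphi(Y))^2$. If $Y$ is isotropic and $|u|=1$, then $\mathbb Ee^{c|\langle u,Y\rangle|}\le2$, and $\log\mathbb Ee^{s\langle u,Y\rangle}\le Cs^2$ for $|s|\le c$.
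- **Gibbs' inequality.** $\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^\phi$.
- **Dudley's bound.** For finite $S$, $\mathbb E\max_{x\in S}\langle x,\Gamma\rangle\le C\int_0^\infty\sqrt{\log M(S,r)}\,dr$. Here $M(S,r)$ is the largest size of an $r$-separated subset of $S$.

Finally, conditioning on $\langle\Gamma,z\rangle$ shows that every seminorm satisfies
$$\varphi(z)\le2|z|\,\mathbb E\varphi(\Gamma).\tag{2}$$

## B. The Bernstein Inequality

Fix an isotropic log-concave $\mu$, and let $\Lambda(\theta)=\log\mathbb E_\mu e^{\langle\theta,X\rangle}$. When $\Lambda(\theta)<\infty$, the *tilt* $\mu_\theta$ has density $e^{\langle\theta,\cdot\rangle-\Lambda(\theta)}$ with respect to $\mu$. It is log-concave.

For $1\le p\le2d$, let $B_p$ be the set of means of tilts $\nu$ with $\mathrm{KL}(\nu\|\mu)\le p$. It contains $0$. We will show that $B_p$ lies within distance $\tilde O(\sqrt p)$ of a set of Gaussian width $\tilde O(p)$.

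**Lemma 1.** *Let $\nu$ be a tilt with mean $x$ and $\mathrm{KL}(\nu\|\mu)\le p$. Then $|x|\le Cp$ and $\mathbb E_\nu|X-x|^2\le Cd^3$. Moreover, at most $p$ eigenvalues of $\mathrm{Cov}(\nu)$ exceed an absolute constant $\lambda_0$.*

*Proof.* For a unit vector $u$, Gibbs' inequality gives $\mathbb E_\nu|\langle u,X\rangle|\le Cp$. Borell's lemma for $\nu$ then gives $\mathbb E_\nu\langle u,X\rangle^2\le Cp^2$. The first two claims follow.

Let $E$ be spanned by the eigenvectors with eigenvalue above $\lambda_0$, and suppose $k=\dim E\ge1$. Let $a$ and $b$ be the densities of the marginals of $\mu$ and $\nu$ on $E$. Then $\mathrm{KL}(b\|a)\le p$. Write $\mathsf h$ for differential entropy.

Integrating $a(\frac{y+y_0}2)\ge\sqrt{a(y)a(y_0)}$ over $y$ gives $\int\sqrt a\le2^k(\sup a)^{-1/2}$. Since $a$ is isotropic, $\sup a\ge e^{-\mathsf h(a)}\ge(2\pi e)^{-k/2}$. By Jensen's inequality,
$$\mathsf h(b)-\mathrm{KL}(b\|a)=2\int b\log\frac{\sqrt a}b\le2\log\int\sqrt a\le Ck.$$
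Slicing gives $\mathsf h(b)\ge-\log\sup b\ge\frac k2\log\lambda_0-Ck$. Hence $k(\frac12\log\lambda_0-C)\le p$, and a large $\lambda_0$ gives $k\le p$. ∎

**Lemma 2.** *There is $R=C\kappa\log d$ with the following property. Let $\|\cdot\|$ be a seminorm with $\mathbb E\|\Gamma\|\le1$. For all $x\in B_p$ and $t\ge1$,*
$$\mu\{y:\|y-x/t\|\le R\}\ge\tfrac12\exp\!\big(-Cp\log d\,/\,t\big).$$

*Proof.* Let $\nu$ be a tilt with mean $x$ and divergence at most $p$. Take $E$ as in Lemma 1, and let $P$ be the orthogonal projection onto $E$.

Under $\nu$, the vector $(I-P)(X-x)$ is centered and log-concave, with covariance at most $\lambda_0I$. By (1), its expected seminorm is at most $C\kappa$.

The function $\ell=\log(d\nu/d\mu)$ is affine. It satisfies $\mathbb E_\nu\ell\le p$ and $\mathbb E_\nu\max(-\ell,0)\le\mathbb E_\nu e^{-\ell}=1$. Thus $\ell(X)$ is a log-concave variable with $\mathbb E_\nu|\ell|\le p+2$.

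Three applications of Borell's lemma show that the set
$$\mathcal E=\big\{y:\ \|(I-P)(y-x)\|\le C\kappa\log d,\quad|y-x|\le Cd^2,\quad\ell(y)\le Cp\log d\big\}$$
has $\nu(\mathcal E)\ge1-d^{-3}$.

Since $\dim E\le p$, we can partition $\mathcal E$ into at most $m=(Cd^2)^p$ pieces whose projections onto $E$ have Euclidean diameter at most $1$. By (2), each piece has $\|\cdot\|$-diameter at most $R_0=C\kappa\log d$.

Discard the pieces of $\nu$-measure below $d^{-3}/m$, and let $H$ be the union of the rest. Then $\nu(H)\ge1-2d^{-3}$. By the bound on $\ell$, every remaining piece has $\mu$-measure at least $e^{-Cp\log d}$.

The function $\Phi_{R_0}(z)=\mu\{y:\|y-z\|\le R_0\}$ is therefore at least $e^{-Cp\log d}$ on $H$. It is log-concave by Prékopa's theorem, so the same bound holds at $x'=\mathbb E_\nu[X\mid H]$. By Cauchy–Schwarz and Lemma 1,
$$|x'-x|\le\frac{\big(\mathbb E_\nu|X-x|^2\;\nu(H^c)\big)^{1/2}}{\nu(H)}\le C.$$

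Take $R\ge R_0+2C$ with $R\ge2\kappa$. Then $\Phi_R(x)\ge e^{-Cp\log d}$. Also $\Phi_R(0)\ge\frac12$, by (1) and Markov's inequality. Log-concavity gives $\Phi_R(x/t)\ge\Phi_R(x)^{1/t}\,\Phi_R(0)^{1-1/t}$, which proves the lemma. ∎

The next step applies Lemma 2 to a seminorm built from a packing of $B_p$ itself.

**Lemma 3.** *Let $r_p=C_2R\sqrt{p\log d}$, where $C_2$ is a large absolute constant. For all $r\ge r_p$,*
$$r\sqrt{\log M(B_p,r)}\le CRp\log d.$$

*Proof.* Let $S\subset B_p$ be $r$-separated, and put $h=\log|S|$. If $|S|\le3$, the bound follows from $\operatorname{diam}B_p\le Cp$. So assume $h\ge\log4$, and define
$$\|z\|=\frac1{2\sqrt h}\max_{x\ne y\in S}\frac{\langle x-y,z\rangle}{|x-y|}.$$
This is a seminorm. The maximum is over at most $e^{2h}$ unit vectors, so $\mathbb E\|\Gamma\|\le1$. Distinct points of $S$ satisfy $\|x-y\|\ge r/(2\sqrt h)$.

Suppose first that $h\le r^2/(36R^2)$, so that $t=r/(6R\sqrt h)\ge1$. The points $x/t$, for $x\in S$, are $3R$-separated in $\|\cdot\|$. The sets in Lemma 2 are then disjoint, and summing their measures gives
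$$\frac h2\le h-\log2\le\frac{Cp\log d}t=\frac{6CRp\sqrt h\,\log d}r.$$
Thus, for an absolute constant $C_1$,
$$r\sqrt h\le C_1Rp\log d.\tag{3}$$

Suppose instead that $h>r^2/(36R^2)$. For large $C_2$ we have $r^2/(72R^2)\ge\log4$. So $S$ has a subset whose log-size lies between $r^2/(72R^2)$ and $r^2/(36R^2)$. Applying (3) to that subset gives $r^2\le9C_1R^2p\log d$. This contradicts $r\ge r_p$ once $C_2^2>9C_1$. ∎

**Proof of Theorem 3.** For each power of two $p\in[2,2d]$, choose a maximal $r_p$-separated set $\mathcal N_p\subset B_p$ that contains $0$. Every point of $B_p$ is within $r_p$ of $\mathcal N_p$.

The packing numbers of $\mathcal N_p$ are constant below scale $r_p$, and equal $1$ above scale $Cp$. Lemma 3 and Dudley's bound therefore give
$$\mathbb E\max_{x\in\mathcal N_p}|\langle x,\Gamma\rangle|\le CRp\log^2d.$$

Let $A=CR\sqrt{\log d}$ with a large constant, and define
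$$\|v\|_\mu=\sum_p\frac4p\max_{x\in\mathcal N_p}|\langle x,v\rangle|+\frac{4A|v|}{\sqrt d}.$$
Then $\mathbb E\|\Gamma\|_\mu\le CR\log^3d$.

Let $\|v\|_\mu\le1$, and suppose for now that $\Lambda(v)<\infty$. Let $x$ be the mean of $\mu_v$, and put $q=\mathrm{KL}(\mu_v\|\mu)=\langle v,x\rangle-\Lambda(v)$. We claim that if $q\le d$, then
$$\langle v,x\rangle\le A\sqrt q\,|v|+q/2.\tag{4}$$

- If $q\le1$, Gibbs' inequality gives $s|x|\le q+Cs^2$ for $0<s\le c$. Hence $|x|\le C\sqrt q$, which implies (4).
- If $1<q\le d$, choose a power of two with $q\le p<2q$. Approximating $x$ by a point of $\mathcal N_p$ gives $\langle v,x\rangle\le r_p|v|+p/4$, which implies (4).

It follows that, when $q\le d$,
$$0\le\Lambda(v)\le A\sqrt q\,|v|-q/2\le A^2|v|^2/2.$$
In particular $q\le4A^2|v|^2\le d/4$, where the last step uses the Euclidean term in $\|v\|_\mu$.

It remains to remove the conditions $\Lambda(v)<\infty$ and $q\le d$. Consider the interval $I=\{s\in[0,1]:\Lambda(sv)<\infty\}$. It is relatively open, because an integrable log-concave function decays exponentially.

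On $I$, the divergence of $\mu_{sv}$ is continuous and starts at $0$. We have just shown that it avoids $(d/4,d]$. So it stays at most $d/4$, and $\Lambda(sv)\le A^2|v|^2/2$ throughout $I$. By Fatou's lemma $I$ is also closed, so $1\in I$.

The theorem follows with $\beta=C\kappa^2\log^4d$. We may assume $\beta\ge\kappa$. ∎

## C. Convergence

We prove Theorem 1 in a form that tolerates small errors. By John's theorem, choose coordinates in which $B\subset K\subset dB$, where $B$ is the unit ball. With exact measurements, this choice does not affect the law of the algorithm.

Let $g^t$ be the vector being sketched in round $t$, and put $\tau=1/(2d^2T)$. We assume only the following.

**(a)** The vector $g^t$ is chosen before the round's sketch, and for all $y\in K$,
$$F_t(y)\ge F_t(w^t)+\langle g^t,y-w^t\rangle-1/T.$$

**(b)** We have $s_k=S_kg^t+e_k$, where $e_k$ does not depend on $J$ or on later blocks. Given the earlier rounds, with probability at least $1-T^{-2}$, all entries of $e_1,\dots,e_{n+1}$ have magnitude at most $\tau$.

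We regard the whole chain $u_0,\dots,u_{n+1}$ as defined before $J$ is drawn.

### C.1 Decoding

Fix a round and work in local coordinates. Write $g=\Sigma_t^{1/2}g^t$, $G=G_t$ and $N=N_t$.

**Lemma 4.** *With conditional probability at least $1-2T^{-2}$, the error bound in (b) holds and*
$$N(g-u_k)\le Q2^{-k},\qquad|g-u_k|^2\le Q2^{-k}\qquad(0\le k\le n+1).\tag{5}$$

*Proof.* By (a), $g\in G$. The support function of $G$ is nonnegative, and is at most $2$ on the support of $\mu_t$. The lower bound in (1) gives $\mathbb E\max_{u\in G}\langle u,\Gamma\rangle\le2\kappa$. Therefore
$$\mathbb EN(\Gamma)\le4\kappa+\beta\le5\beta,\qquad N(z)\le10\beta|z|.$$
The first term in the definition of $N$ also gives
$$|g-u|^2\le N(g-u)\qquad\text{for every }u\in G.\tag{6}$$
Taking $u=0$ shows that $|g|\le10\beta$. This proves (5) for $k=0$.

For $1\le k\le n$, put $m=2^k$ and $v=g-u_{k-1}$. The vector $v$ is independent of $A_k$, and
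$$z_k-g=\big(A_k^\top A_kv/m-v\big)+A_k^\top e_k/m.$$
Given $v$, the term in parentheses has the law of
$$\Big(\frac{\chi^2}m-1\Big)v+\frac{\chi|v|}m\,P_{v^\perp}\Gamma,$$
where $\chi^2$ has $m$ degrees of freedom and is independent of $\Gamma$.

By chi-squared and Gaussian concentration, with probability at least $1-T^{-3}$ this term has $N$-norm at most $C\beta|v|\log T/\sqrt m$, and every row of $A_k$ has length at most $C\sqrt{d\log T}$. Assume these events for all $k\le n$, together with the event in (b).

If (5) holds at $k-1$, then
$$N(z_k-g)\le C\beta\sqrt{2Q}\,2^{-k}\log T+C\beta\tau\sqrt{d\log T}\le\tfrac12Q2^{-k}.$$
Here we used $\tau\sqrt d\le2^{-k}$ and took $C_0$ large. Since $g\in G$, the choice of $u_k$ gives $N(g-u_k)\le2N(z_k-g)$. Together with (6), this proves (5) at $k$.

Finally,
$$|g-u_{n+1}|=|\Sigma_t^{1/2}e_{n+1}|\le d^{3/2}\tau\le2^{-n},$$
which gives (5) for $k=n+1$. ∎

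### C.2 Scenario 1

**Proof of Theorem 1.** We begin with part 3.

*A modified run.* Whenever the event in Lemma 4 fails, replace all of $u_1,\dots,u_{n+1}$ by $g$. The modified and actual runs can be coupled to agree with probability at least $1-2/T$. Losses lie in $[0,1]$, so their expected regrets differ by at most $4$.

We analyze the modified run, in which (5) always holds. By induction on $t$, its iterates lie in a fixed compact subset of the interior of $K$. All expectations below are therefore finite.

*The estimator.* Since $2^{-J}\le q_J$, inequality (5) gives $N_t(v^t)\le3Q$ and $|v^t|^2\le6Q/q_J$. Hence
$$\|\eta v^t\|_{\mu_t}\le1,\qquad\mathbb E|v^t|^2\le6Q(n+1).$$
Let $\Lambda_t$ be the log-Laplace transform of $\mu_t$ in local coordinates. Theorem 3 gives
$$\mathbb E\Lambda_t(-\eta v^t)\le6\beta Q(n+1)\eta^2.\tag{7}$$

Put $\hat g^t=\Sigma_t^{-1/2}v^t$. Averaging over $J$ telescopes to $\mathbb E_Jv^t=u_{n+1}$. Thus $\mathbb E_J\hat g^t$ differs from $g^t$ by at most $\tau$ in each coordinate. For all $y\in K$,
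$$\big|\langle\mathbb E_J\hat g^t-g^t,\,w^t-y\rangle\big|\le2d^{3/2}\tau\le1/T.\tag{8}$$

*The potential.* Let $Z_t$ be the average of $e^{-\eta\langle\theta^t,y\rangle}$ over $y\in K$. Then $Z_1=1$ and
$$\log Z_{t+1}-\log Z_t=-\eta\langle\hat g^t,w^t\rangle+\Lambda_t(-\eta v^t).$$

The uniform measure on $(1-1/T)u+K/T$ has divergence $d\log T$ from the uniform measure on $K$. Call its mean $u'$. Gibbs' inequality gives
$$\log Z_{T+1}\ge-\eta\langle\theta^{T+1},u'\rangle-d\log T.$$
Combining the last two displays,
$$\sum_t\langle\hat g^t,w^t-u'\rangle\le\frac{d\log T}\eta+\frac1\eta\sum_t\Lambda_t(-\eta v^t).$$

Convexity gives $F_t(u')\le F_t(u)+1/T$. Using this with (a), (7) and (8),
$$
\begin{aligned}
\mathbb E\sum_t\big(F_t(w^t)-F_t(u)\big)&\le\frac{d\log T}\eta+6\beta Q(n+1)\eta T+3\\
&=\big(3Q\log T+2\beta(n+1)\big)\sqrt{dT}+3.
\end{aligned}
$$
This proves part 3.

*Part 1.* Let $F_t$ be the average loss of the clients in round $t$. By linearity, the merged sketch is the sketch of a subgradient of $F_t$. The clients are independent of $w^t$, so $\mathbb EF_t(w^t)=\mathbb Ef(w^t)$ and $\mathbb EF_t(u)=f(u)$. Divide part 3 by $T$ and apply Jensen's inequality.

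*Part 2.* The expected number of entries is
$$\sum_{k=1}^n2^k\Pr(J\ge k)+d\,q_{n+1}=2n+d\,2^{-n}\le2n+1.$$
The size is always at most $2^{J+1}$, and $\Pr(J\ge k)=2^{1-k}$. This gives the tail bound. ∎

The sizes in different rounds are independent and at most $5d$. By the scalar Bernstein inequality, their sum is $O(T\log T)$ except with probability $1/T$. Stopping in that exceptional event makes this a deterministic budget, and adds at most $1/T$ to the error.

### C.3 Finite Precision

Run the algorithm on $(1-1/T)K$, which adds at most $1/T$ to the error. Every query point then has a ball of radius $1/T$ around it inside $K$, so client subgradients have norm at most $T$.

Except with probability $T^{-2}$ per round, all sketch entries are bounded by a fixed power of $T$. Rounding them to multiples of $\tau$ satisfies (b) and uses $O(\log T)$ bits per entry. The rounded sketches can be merged by integer addition.

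### C.4 Scenario 2

**Proof of Theorem 2.** We implement (a) and (b) with values of $F_t$. For a single function, take $F_t=f$.

Choose $r>0$ with $w^t+2rB\subset K$. On $w^t+rB$, every subgradient of $F_t$ has norm at most $1/r$. Draw $\tilde w$ uniformly from $w^t+\frac r{2T}B$. Almost surely $F_t$ is differentiable at $\tilde w$, and $g^t=\nabla F_t(\tilde w)$ satisfies (a).

For each row $a$ of the sketch, use a difference quotient with step $h\le r/(2|a|)$. By convexity, almost surely,
$$0\le\frac{F_t(\tilde w+ha)-F_t(\tilde w)}h-\langle g^t,a\rangle\le\big\langle\nabla F_t(\tilde w+ha)-\nabla F_t(\tilde w),\,a\big\rangle.$$
The expectation of the right side over $\tilde w$ is at most $2|a|/r$ times the total variation distance between the laws of $\tilde w+ha$ and $\tilde w$. This tends to zero with $h$, uniformly in $F_t$.

Choose $h=h(a)$ so that this expectation is at most $\tau/(5dT^2)$. Markov's inequality and a union bound over the at most $5d$ rows give (b).

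Each round uses one evaluation per uploaded row, plus one at $\tilde w$. Take $T=d\varepsilon^{-2}\operatorname{polylog}(d/\varepsilon)$ and use the deterministic budget from Appendix C.2. ∎

## D. Lower Bound

**Proof of Theorem 4.** We may assume $M\le d/\varepsilon^2$. After an affine change of coordinates, the uniform measure $\mu$ on $K$ is isotropic. Put $o(z)=\max_{y\in K}|\langle z,y\rangle|$.

*Two geometric bounds.* Apply Gibbs' inequality to the uniform measure on $(y+K)/2$, for $y\in K$. This gives $\langle v,y\rangle\le2\Lambda(v)+2d$. Take $v=\pm z/\max(1,\|z\|_\mu)$ and use Theorem 3 to get
$$o(z)\le2\beta|z|^2+2d\,(1+\|z\|_\mu).$$
Thus $\mathbb Eo(\Gamma)\le6\beta d$, which recovers the mean-width bound of E. Milman (2015) up to logarithms.

Also, (1) applied to the gauge of $K$, followed by Markov's inequality, gives $\Pr(\Gamma\in8\kappa K)\ge7/8$.

Put $\delta=\varepsilon^3/(100d)$. By Borell's lemma, there is $D=C\beta d\log(d/\varepsilon)$ such that
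$$\mathbb E\big[o(2\Gamma)\,\mathbf 1\{o(2\Gamma)>D\}\big]\le\delta D.\tag{9}$$
Let $\alpha=1400\kappa D\varepsilon/d$. The assumption on $\varepsilon$ ensures $\alpha\le1$.

*The population.* Define the known convex function
$$\psi(y)=\max\big\{\langle g,y\rangle/D:\ o(g)\le D,\ |g|\le\sqrt d/4\big\},$$
which takes values in $[0,1]$ on $K$.

Draw $\theta\sim\mathcal N(0,\alpha^2I)$. Each client draws $z\sim\mathcal N(\theta,I)$, sets $\tilde z=z\,\mathbf 1\{o(z)\le D\}$, and holds the loss
$$\tfrac14\big(1-\langle\tilde z,y\rangle/D+\alpha\psi(y)\big)\in[0,1].$$
Fix a subgradient selection for $\psi$. Every permitted query then reveals one linear measurement of some client's $\tilde z$.

Now feed the algorithm measurements of $z$ in place of $\tilde z$. By (9), this changes its output $\hat w$ with probability at most $M\delta$. Put
$$F(y)=-\langle\theta,y\rangle/D+\alpha\psi(y).$$
Again by (9), the population loss differs from $(1+F)/4$ by at most $\delta$ in expected supremum norm. Hence
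$$\mathbb E\big[F(\hat w)-\min_KF\big]\le4(\varepsilon+M\delta+2\delta)\le5\varepsilon.\tag{10}$$

*What the algorithm achieves.* Let $P_i$ project onto the span of the measurement vectors used on client $i$. Each query is determined by earlier answers and the algorithm's randomness, so adaptivity does not change the form of the likelihood. The posterior of $\theta$ is Gaussian with precision $\alpha^{-2}I+\sum_iP_i$, and $\sum_i\operatorname{tr}P_i\le M$.

The posterior mean $\hat\theta$ therefore satisfies
$$\mathbb E|\hat\theta|^2=\alpha^2d-\mathbb E\operatorname{tr}\Big(\alpha^{-2}I+\sum_iP_i\Big)^{-1}\le\alpha^4M.$$

Set
$$\lambda=\max\Big\{\frac{o(\hat\theta)}{\alpha D},\ \frac{4|\hat\theta|}{\alpha\sqrt d}\Big\}.$$
By the definition of $\psi$, we have $\langle\hat\theta,y\rangle/D\le\alpha\lambda\psi(y)$. Jensen's inequality and (9) give $\mathbb E\big(o(\hat\theta)/(\alpha D)-1\big)_+\le\delta$. Since $0\le\psi\le1$,
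$$\mathbb EF(\hat w)\ge-\alpha\,\mathbb E(\lambda-1)_+\ge-\delta-4\alpha^2\sqrt{M/d}.\tag{11}$$

*What is achievable.* Write $\theta=\alpha\Gamma$. With probability at least $3/8$, both $\Gamma\in8\kappa K$ and $|\Gamma|\ge\sqrt d/2$. On that event,
$$F\Big(\frac\Gamma{8\kappa}\Big)\le\frac\alpha{8\kappa D}\Big(-|\Gamma|^2+\frac{\sqrt d}4|\Gamma|\Big)\le-\frac{\alpha d}{64\kappa D}.$$
Otherwise we use $F(0)=0$. So
$$\mathbb E\min_KF\le-\frac{\alpha d}{200\kappa D}=-7\varepsilon.$$

Combining this with (10) and (11) gives $4\alpha^2\sqrt{M/d}\ge\varepsilon$. Therefore
$$M\ge\frac{d\varepsilon^2}{16\alpha^4}\ge\frac d{\varepsilon^2\operatorname{polylog}(d/\varepsilon)}.\qquad∎$$
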